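# Team Networks with an Unknown Link Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies team production in sparse networks whose links are observed with a probability that depends on their outcome in an unknown way. Xu (2025) estimates the scaling factor that aggregates worker fixed effects, assuming normal shocks, a known truncation point and global identification. Using the same triplets of projects, I let the selection probability be any measurable function and the latent outcomes follow any continuous natural exponential family, both unknown. The scaling factor is identified if and only if teams differ in the sum of their members' fixed effects. Under this condition and a tail bound, I construct an estimator that is root-$n$ consistent, asymptotically normal, and semiparametrically efficient for the triplets it uses. By contrast, additive logistic shocks rule out regular root-$n$ estimation at almost every value of the scaling factor, even with a known truncation point.

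## 1 Introduction

Data on teamwork usually record successful projects. Articles, patents and released software appear as links in a network of workers, while failed projects leave no trace. Comparing team and solo output therefore requires a correction for selection as well as for worker heterogeneity.

In the production model of Bonhomme (2021), worker $i$ has fixed effect $\alpha_i$ and a team $\{i,j\}$ has effect $\lambda(\alpha_i+\alpha_j)$. The collaboration premium is $2\lambda-1$. Theorem 1 of Xu (2025) gives a root-$n$ Generalized Method of Moments (GMM) estimator of $\lambda$ when links are missing. It uses triplets, each made of one team project and one solo project of each member. The theorem requires that shocks be normal and that a link be observed exactly when its outcome exceeds a known threshold. It also assumes global identification and the existence of limiting gradient and variance matrices. Heterogeneous thresholds and non-normal outcomes are left open there.

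A known threshold is a strong restriction, since weak papers are sometimes published and good ones are sometimes abandoned. Removing it raises three difficulties. First, the selection rule must be learned without seeing any missing link. Second, a worker may have only two projects, so the fixed effects cannot be estimated. Third, the rule may jump or vanish at unknown places, which prevents the integration by parts behind Xu's moments.

The main contribution of this paper is Theorem 1, which improves on Xu's theorem in four ways.

1. The selection probability is an unknown function of the outcome. It need not be monotone, continuous or bounded away from zero.
2. The normal family is replaced by an unknown natural exponential family.
3. Identification is proved, under a condition that is also necessary. Inference requires no limiting matrices.
4. The estimator attains the semiparametric efficiency bound for the triplets it uses.

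The idea is to compare actual triplets with artificial ones assembled from unrelated projects. Selection affects both in the same way and cancels from their density ratio. The ratio is analytic however rough the selection rule is, and its second derivatives determine $\lambda$.

The results have limits. Outside the normal family, the fixed effects enter the natural parameter rather than the mean, and Section 2.5.2 shows that the corresponding theorem for general additive shocks is false. I impose a tail bound on the fixed effects and use outcomes in a bounded window. The shock variance is not identified when selection is unknown. For Xu's own model, Section 2.3 estimates both parameters without assuming identification.

### 1.1 Literature Review

This paper relates to the literature on fixed effects in panels and networks. To my knowledge, Xu (2025) is the only earlier treatment of the present problem. Functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2024) and higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2024, 2026) start from a parametric likelihood given the fixed effects. Honoré (1992) allows an unknown error distribution in truncated panels. He needs a known threshold and outcomes that share the same additive effect.

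It also relates to work on selection of unknown form. Liang and Qin (2000), Luo and Tsai (2012), Chan (2013) and Ning, Zhao and Liu (2017) study exponential families whose unknown base density absorbs selection on the outcome. I borrow this device. Kouridakis et al. (2026) treat normal regression with an unknown truncation set. All of these papers observe the regressors, whereas here the regressors are the fixed effects. Andrews and Kasy (2019) identify publication probabilities with latent effects, using replications or variation in standard errors.

Finally, a triplet is an errors-in-variables observation. The sufficient statistic used below is that of Stefanski and Carroll (1987). Bickel and Ritov (1987) and van der Vaart (1996) obtain efficient estimators with an unknown mixing distribution and a parametric base density. Here both are nonparametric.

Section 2 presents the model and results, and Section 3 concludes. Appendix A contains the proofs.

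## 2 The Model

### 2.1 Team Production Model

The latent network $\mathcal G^*=(\mathcal V^*,\mathcal E^*)$ has workers as nodes and projects as links. Project $\ell$ has latent outcome $Y_\ell^*$ and effect
$$
a_\ell=\begin{cases}\alpha_i,&\text{if $\ell$ is a solo project of $i$},\\ \lambda(\alpha_i+\alpha_j),&\text{if $\ell$ is a team project of $i$ and $j$}.\end{cases}
$$
I condition on $\mathcal G^*$ and $\alpha$ throughout, so sorting into teams is unrestricted.

**Assumption 1 (Unknown family and selection).** *The pairs formed by a project's latent outcome and its observation indicator are independent across projects. For unknown measurable functions $g^*,\pi\ge0$ and unknown constants $\sigma>0$ and $q_\ell\ge 0$:*

*(i) $Y_\ell^*$ has Lebesgue density proportional to $\exp(a_\ell y/\sigma^2)\,g^*(y)$;*

*(ii) given $Y_\ell^*=y$, the link is observed with probability $q_\ell\,\pi(y)$.*

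Xu's model is the case $g^*(y)=e^{-y^2/2\sigma^2}$, $q_\ell=1$ and $\pi(y)=1\{y\ge0\}$. Other choices of $g^*$ give gamma, inverse Gaussian or multimodal outcomes. If each project faces its own independent threshold, drawn from an unknown distribution, then $\pi$ is that distribution function. The factor $q_\ell$ may depend on team size, on the fixed effects and on the latent graph.

### 2.2 Triplets

As in Xu (2025), triplets are formed from the observed graph without reference to outcomes, and no project is used twice. A worker may belong to any number of triplets.

I keep the triplets whose three outcomes lie in a bounded window chosen by the researcher. Changing the origin and unit of the outcome alters only $g^*$, $\pi$ and $\sigma$. I therefore take the window to be $[0,1]$ and require $\int_0^1g^*\pi>0$. Assumption 1(ii) is used only on the window.

Index the retained triplets by $b=1,\dots,n$. Write $Y_b=(Y_{b1},Y_{b2},Y_{b3})$, with the team outcome last, and let $\theta_b=(\alpha_i,\alpha_j)/\sigma^2$ for its two workers. Let $G$ be the probability measure on $[0,1]$ with density $g\propto g^*\pi$, and put $\Gamma=G^{\otimes3}$. For $\kappa\ge0$ define
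$$
S_\kappa y=(y_1+\kappa y_3,\;y_2+\kappa y_3),\qquad v_\kappa=(-\kappa,-\kappa,1),
$$
so that $S_\kappa v_\kappa=0$.

Condition also on the observed graph and on which triplets are retained. The $Y_b$ are then independent, and $Y_b$ has law $P_{\theta_b}$, where
$$
P_\theta(dy)=\frac{\exp(\theta^\top S_\lambda y)}{N(\theta)}\,\Gamma(dy),\qquad N(\theta)=\prod_{k=1}^3M(\theta_k).\tag{2.1}
$$
Here $\theta=(\theta_1,\theta_2)$, $\theta_3$ abbreviates $\lambda(\theta_1+\theta_2)$, and $M(x)=\int e^{xy}G(dy)$.

Let $F_n$ be the empirical distribution of the $\theta_b$. As $n\to\infty$, the fixed effects may change, while $\lambda$, $\sigma$ and $G$ stay fixed.

**Assumption 2 (Bounds).** *For a known $\bar\lambda$, $0<\lambda<\bar\lambda$. For some unknown $c>0$, $\sup_n\int e^{c|\theta|^2}dF_n<\infty$.*

**Remark 1.** With normal shocks the tail bound is nearly automatic. The probability that $Y_\ell^*\in[0,1]$ is at most $Ce^{-a_\ell^2/4\sigma^2}$. Before conditioning on selection, $\sum_b\exp(\sigma^2|\theta_b|^2/8)$ therefore has mean at most $C|\mathcal E^*|$. The bound thus holds in probability, for arbitrary fixed effects, whenever $|\mathcal E^*|/n=O_p(1)$.

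For a distribution $F$ with $\int e^{c|\theta|^2}dF<\infty$ for some $c>0$, let $P_F=\int P_\theta\,dF$ and
$$
H_F(z)=\int\frac{e^{\theta^\top z}}{N(\theta)}\,dF,\qquad h_F(x)=\frac13\sum_{k=1}^3\int\frac{e^{\theta_kx}}{M(\theta_k)}\,dF,\qquad L_F=\log H_F .
$$
Since $M(x)\ge e^{-|x|}$, the functions $H_F$ and $h_F$ are entire, and they are positive at real arguments.

Write $D=\partial_1+\partial_2$. Then $DL_F(z)$ and $D^2L_F(z)$ are the mean and variance of $\theta_1+\theta_2$ under the law proportional to $e^{\theta^\top z}N(\theta)^{-1}dF$. I also write $\nu f=\int f\,d\nu$ and $h^\otimes(y)=h(y_1)h(y_2)h(y_3)$. For a multi-index $j$, $y^j$ is the monomial and $|j|$ its degree.

### 2.3 Known Selection Rule

I begin with Xu's model, where the identification assumption can be removed by using more moments. Let $\phi_j(y)=y^j\prod_ky_k(1-y_k)$ and
$$
\hat m_j(\kappa,\tau)=\frac1n\sum_{b}v_\kappa^\top\{Y_b\,\phi_j(Y_b)-\tau\nabla\phi_j(Y_b)\}.
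$$
Xu's moments have this form, with a power of $y_1y_2y_3$ in place of $\phi_j$. The use of infinitely many moments follows Carrasco and Florens (2000).

**Proposition 1.** *In Xu's model, suppose Assumption 2 holds, $\sigma^2<\bar\tau$ for a known $\bar\tau$, and $F_n\Rightarrow F$ with $F(\theta_1+\theta_2\ne0)>0$. Then the minimizer of $\sum_j4^{-|j|}\hat m_j(\kappa,\tau)^2$ over $[0,\bar\lambda]\times[0,\bar\tau]$ is a root-$n$ consistent and asymptotically normal estimator of $(\lambda,\sigma^2)$.*

The condition on $F$ cannot be dropped, since without it $\lambda$ does not enter $P_F$.

These moments rely on the known rule. Suppose instead that $\log\pi$ has a bounded derivative $w$ on $[0,\infty)$. Integration by parts shows that Xu's $k$th moment has mean
$$
\sigma^2\,\mathbb E\big[(Y_1Y_2Y_3)^k\{w(Y_3)-\lambda w(Y_1)-\lambda w(Y_2)\}\big]
$$
at the true parameters, which is in general nonzero.

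### 2.4 Unknown Selection Rule

Pooling the three coordinates of $P_F$ gives the law $h_F\,dG$. Let $Q_F$ be the law of three independent draws from this pool. Both $P_F$ and $Q_F$ have sample analogues.

**Lemma 1.** *The log density ratio of $P_F$ to $Q_F$ is*
$$
r_F(y)=L_F(S_\lambda y)-\sum_{k=1}^3\log h_F(y_k).\tag{2.2}
$$
*Hence, for every multi-index $j$,*
$$
P_F[y^j\,h_F^\otimes]-Q_F[y^j\,H_F\circ S_\lambda]=0.\tag{2.3}
$$

The possibly irregular density $g$ has cancelled, and only analytic functions remain. The next lemma extracts $\lambda$ from them. Its algebra is that of orthogonal regression (Deming, 1943), with the Hessian of $r_F$ in place of a covariance matrix.

**Lemma 2.** *Let $r(y)=L(S_\kappa y)+\sum_k\beta(y_k)$, where $\kappa\ge0$ and $L,\beta$ are smooth near the origin. Put $B_1=D\partial_3r(0)$ and $B_2=\partial_3^2r(0)-\frac12D^2r(0)$. Then $B_1=\kappa D^2L(0)$. If $B_1>0$, then*
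$$
\kappa=\frac{B_2+\sqrt{B_2^2+2B_1^2}}{2B_1}.\tag{2.4}
$$

**Proposition 2.** *With $G$ and $F$ unknown, the law $P_F$ determines $\lambda$ if and only if $\mathrm{Var}_F(\theta_1+\theta_2)>0$.*

The estimator applies GMM to (2.3) and then corrects for the error in the fitted functions. The correction uses sample splitting as in Schick (1986) and Chernozhukov et al. (2018).

Put $T=1+\bar\lambda$ and $K=\lceil\log n\rceil$. Let $\Xi$ be the Hilbert space of triples
$$
\xi=(A,\beta,\gamma)\in W^{5,2}([0,T]^2)\times W^{5,2}([0,T])\times\mathbb R,
$$
where $W^{5,2}$ is the Sobolev space of order five. Define
$$
t_{\kappa,\xi}(y)=A(S_\kappa y)+\sum_{k=1}^3\beta(y_k)+\gamma y_3 .
$$
Call a polynomial $\sum_jc_jz^j$ *admissible* if it has degree at most $K$, satisfies $\sum_j|c_j|(|j|!)^{1/3}\le K$, and is at least $1/K$ when all its arguments lie in $[0,T^2]$.

Take $n$ even, dropping one triplet if needed. Pair the triplets in a fixed order. Within each pair, use an independent fair coin to send one triplet to each of two halves. For half $i$, let $\mathbb P_i$ be the empirical law of its triplets, $\mathbb M_i$ the empirical law of its pooled outcomes, and $\mathbb Q_i=\mathbb M_i^{\otimes3}$.

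**Step 1 (GMM).** Let $(\tilde\lambda,\tilde H,\tilde h)$ minimize
$$
\sum_{|j|\le K}\big(\mathbb P_1[y^jh^\otimes]-\mathbb Q_1[y^jH\circ S_\kappa]\big)^2
$$
over $\kappa\in[0,\bar\lambda]$ and admissible polynomials $H$ in two variables and $h$ in one. Put $\tilde L=\log\tilde H$ and
$$
\tilde r=\tilde L\circ S_{\tilde\lambda}-\log\tilde h^\otimes,\qquad \tilde s(y)=y_3\{D\tilde L(S_{\tilde\lambda}y)-D\tilde L(0)\}.
$$

**Step 2 (Ridge regression).** Let $\hat\xi$ minimize $\mathbb P_1(\tilde s-t_{\tilde\lambda,\xi})^2+n^{-1/4}\|\xi\|^2$ over $\Xi$. Put $\tilde\psi=\tilde s-t_{\tilde\lambda,\hat\xi}$.

**Step 3 (Correction).** Compute
$$
\hat J_1=\mathbb P_2[\tilde\psi\tilde s],\qquad \hat\lambda_1=\tilde\lambda+\frac{\mathbb P_2\tilde\psi-\mathbb Q_2[\tilde\psi e^{\tilde r}]}{\hat J_1}.
$$
Exchange the halves to obtain $(\hat\lambda_2,\hat J_2)$. Let $\hat\lambda$ and $\hat J$ be the averages of the two versions.

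To describe the limit, let $\mathcal T$ be the closure of $\{t_{\lambda,\xi}:\xi\in\Xi\}$ in $L^2(P_F)$, and let $\Pi$ be the orthogonal projection on it. Define
$$
s_F(y)=y_3\{DL_F(S_\lambda y)-DL_F(0)\},\qquad\psi=s_F-\Pi s_F,\qquad J=P_F\psi^2 .
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\liminf_n\mathrm{Var}_{F_n}(\theta_1+\theta_2)>0$.*

*(a) $\hat\lambda-\lambda=O_p(n^{-1/2})$ and $(n\hat J)^{1/2}(\hat\lambda-\lambda)\Rightarrow N(0,1)$.*

*(b) If $F_n\Rightarrow F$, then $J>0$, $\hat J\to_pJ$, and*
$$
\sqrt n(\hat\lambda-\lambda)=\frac1{J\sqrt n}\sum_{b=1}^n\psi(Y_b)+o_p(1)\Rightarrow N(0,1/J).
$$

*(c) Suppose the $\theta_b$ are independent draws from a distribution $F$ whose support has positive Lebesgue measure. Then $\hat\lambda$ is regular, and $1/J$ is the semiparametric variance bound for estimating $\lambda$ from $Y_1,\dots,Y_n$ with $G$ and $F$ unknown.*

**Remark 2.** The theorem covers a network of disjoint pairs with three projects each. It also covers $\lambda=1/2$, so part (a) gives a test of a zero collaboration premium. The parameter $\sigma$ cannot be recovered, because (2.1) involves it only through the unknown $\theta$ and $G$.

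### 2.5 Extensions

#### 2.5.1 Selection by Team Size

Journals may treat solo and joint papers differently. Let $(g^*,\pi)$ depend on team size, with $\sigma$ still common, so that $\Gamma=G_1\otimes G_1\otimes G_2$. Pool solo and team outcomes separately, and let $\mathbb Q_i$ draw its first two coordinates from the solo pool and its third from the team pool. In the three steps, replace $h^\otimes$ by $h_1(y_1)h_1(y_2)h_2(y_3)$. In $t_{\kappa,\xi}$, replace $\sum_k\beta(y_k)$ by $\beta_1(y_1)+\beta_1(y_2)+\beta_2(y_3)$.

**Proposition 3.** *If the $\theta_b$ are uniformly bounded, Theorem 1 holds for this model and estimator.*

Identification now comes from third derivatives of the density ratio. This parallels the use of higher cumulants by Geary (1942), and boundedness plays the role of non-normality in Reiersøl (1950).

#### 2.5.2 Additive Non-Gaussian Shocks

One might try to relax normality by keeping $Y_\ell^*=a_\ell+U_\ell$ and freeing the law of $U_\ell$. The next result, in the spirit of Chamberlain (2010), shows that regular root-$n$ estimation then fails even for one known law.

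**Proposition 4.** *Let the $U_\ell$ be independent standard logistic, let a link be observed if and only if $Y_\ell^*\ge0$, and use no window. Suppose $\lambda>0$ is irrational.*

*(a) If an integrable function $m$ of an observed triplet has mean zero for all $(\alpha_i,\alpha_j)$ in a nonempty open set, then $m=0$ almost everywhere.*

*(b) Suppose the observed triplets are i.i.d., and $(\alpha_i,\alpha_j)$ has an unknown law whose support is compact with nonempty interior. Then no estimator of $\lambda$ is regular at rate $\sqrt n$.*

## 3 Conclusion

The collaboration premium can be estimated at the parametric rate without knowing how links are selected. Within natural exponential families, variation in total team ability is necessary and sufficient for identification, and one solo project per worker is enough. The results are asymptotic. Step 1 is a nonconvex program, and I have not studied its numerical or finite-sample behaviour. Worker-specific selection rules and efficient use of projects outside the retained triplets remain open.

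## References

Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. *American Economic Review* 109, 2766–94.

Bickel, P. J. and Y. Ritov (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–40.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–85.

Bonhomme, S. (2021). Teams: heterogeneity, sorting, and complementarity. arXiv:2102.01802.

Bonhomme, S. and K. Dano (2024). Functional differencing in networks. *Revue économique* 75, 147–75.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

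Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–68.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100, 269–76.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Deming, W. E. (1943). *Statistical Adjustment of Data*. Wiley.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

Honoré, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica* 60, 533–65.

Kouridakis, A., A. Mehrotra, A. Kalavasis and C. Caramanis (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.

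Liang, K.-Y. and J. Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society B* 62, 773–86.

Luo, X. and W. Y. Tsai (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–22.

Ning, Y., T. Zhao and H. Liu (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics* 45, 2299–327.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–89.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14, 1139–51.

Stefanski, L. A. and R. J. Carroll (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74, 703–16.

van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Annals of Statistics* 24, 862–78.

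van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xu, Y. (2025). Team networks with partially observed links. arXiv:2505.08405.

## Appendix A: Proofs of Results

I repeatedly use the fact that a real-analytic function on $\mathbb R^d$ that vanishes on a set of positive Lebesgue measure vanishes everywhere. Let $E=\{g>0\}$.

**Proof of Proposition 1.** On the unit cube, $P_F$ has density proportional to $\exp\{L_F(S_\lambda y)-|y|^2/2\sigma^2\}$. Each $\phi_j$ vanishes on the boundary. Integration by parts shows that the population moment is $P_F[\phi_j\omega_{\kappa,\tau}]$, where
$$
\omega_{\kappa,\tau}(y)=(1-\tau/\sigma^2)\,v_\kappa^\top y+\tau(\lambda-\kappa)\,DL_F(S_\lambda y).
$$
Taking $F$ to be a point mass shows that each triplet's contribution has mean zero at $(\lambda,\sigma^2)$.

By the Weierstrass theorem, a continuous function orthogonal to every $\phi_j$ is zero. Thus the moments all vanish only if $\omega_{\kappa,\tau}\equiv0$. Differentiating along $v_\lambda$ then gives $(1-\tau/\sigma^2)(1+2\kappa\lambda)=0$, so $\tau=\sigma^2$. Moreover $DL_F\not\equiv0$, since otherwise $\theta_1+\theta_2$ would have mean and variance zero under a law equivalent to $F$. Hence $\kappa=\lambda$.

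At the truth, the derivatives of $\omega$ in $\kappa$ and $\tau$ are $-\sigma^2DL_F(S_\lambda y)$ and $-v_\lambda^\top y/\sigma^2$. The first is nonzero and constant along $v_\lambda$, and the second is not constant along $v_\lambda$. The population Jacobian $\dot m:\mathbb R^2\to\ell^2$ of the weighted moments is therefore injective.

The vector $\hat m=(2^{-|j|}\hat m_j)_j$ is a polynomial in $(\kappa,\tau)$. Its coefficients are averages of independent bounded $\ell^2$-valued variables, and their means converge. Thus $\hat m$ and its derivatives converge uniformly in probability, which gives consistency. Also $\hat m(\lambda,\sigma^2)=O_p(n^{-1/2})$. By the first-order condition, the estimation error is
$$
-(\dot m^\top\dot m)^{-1}\dot m^\top\hat m(\lambda,\sigma^2)+o_p(n^{-1/2}).
$$
The leading term averages independent, bounded, centred vectors whose average covariance converges. The Lindeberg theorem applies. $\square$

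**Proof of Lemma 1.** Integrating (2.1) gives $dP_F=H_F\circ S_\lambda\,d\Gamma$. Under $P_\theta$, coordinate $k$ has density $e^{\theta_kx}/M(\theta_k)$ with respect to $G$, so $dQ_F=h_F^\otimes\,d\Gamma$. $\square$

**Proof of Lemma 2.** Put $\tau=D^2L(0)$. Then
$$
D\partial_3r(0)=\kappa\tau,\qquad\partial_3^2r(0)=\kappa^2\tau+\beta''(0),\qquad D^2r(0)=\tau+2\beta''(0).
$$
Hence $B_2=(\kappa^2-\frac12)\tau$ and $B_2^2+2B_1^2=(\kappa^2+\frac12)^2\tau^2$. If $B_1>0$, then $\tau>0$, and (2.4) follows. $\square$

**Proof of Proposition 2.** The law $P_F$ determines $Q_F$. It therefore determines $r_F$ almost everywhere on $E^3$, and hence everywhere by analyticity. If the variance is positive, then $D^2L_F(0)>0$ and Lemma 2 gives $\lambda$.

Conversely, suppose $\theta_1+\theta_2=a$ almost surely. Take any $\kappa\in(0,\bar\lambda)$ with $\kappa\ne1/2$, and put $x=(\lambda-\kappa)a/(1-2\kappa)$. Replace $G(dy)$ by its normalized tilt $e^{xy}G(dy)$, replace $\theta$ by $\theta-(x,x)$, and replace $\lambda$ by $\kappa$. Since $\kappa(a-2x)=\lambda a-x$, all three natural parameters fall by $x$. The law of the triplet is unchanged. $\square$

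The proof of Theorem 1 needs two auxiliary lemmas. For an entire function $Z(y)=\sum_jc_jy^j$, put $|Z|_\rho=\sum_j|c_j|\rho^{|j|}$. These norms are submultiplicative. Let $\|\cdot\|_2$ be the norm of $L^2(\Gamma)$. The first lemma is a version of the classical propagation of smallness for analytic functions. I prove it in a form that places no condition on the density $g$.

**Lemma A.1.** *For $\epsilon\in(0,1)$ and $\rho\ge1$, there are $C$ and $\rho'$, depending only on $(\Gamma,\epsilon,\rho)$, such that every entire $Z$ on $\mathbb C^3$ satisfies*
$$
|Z|_\rho\le C\,\|Z\|_2^{1-\epsilon}\,|Z|_{\rho'}^{\epsilon}.
$$

**Proof.** Choose $\eta>0$ such that $E_\eta=\{g\ge\eta\}$ has Lebesgue measure $\mu>0$. The orthonormal polynomial of degree $d$ for $G$ is $p_d(x)=\Lambda_d\prod_{i\le d}(x-x_i)$, with all $x_i\in[0,1]$. Since $\int_{E_\eta}\log|x-x_i|\,dx\ge-2$, Jensen's inequality gives
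$$
\Lambda_d^{-2}\ge\eta\int_{E_\eta}\prod_i(x-x_i)^2dx\ge\eta\mu\, e^{-4d/\mu}.
$$
Thus $|p_d|_\rho\le|\Lambda_d|(1+\rho)^d\le C_1^d$ for some $C_1\ge 1$.

Let $Z_d$ be the Taylor polynomial of $Z$ of total degree $d$. It is a combination of at most $(d+1)^3\le8^d$ products of orthonormal polynomials, each with total degree at most $d$ and coefficient at most $\|Z_d\|_2$ in modulus. Hence $|Z_d|_\rho\le C_2^d\|Z_d\|_2$, where $C_2=\max(8C_1,\rho)$.

Take $\rho'=C_2^{1/\epsilon}$. The remainder satisfies $\|Z-Z_d\|_2\le\rho'^{-d}|Z|_{\rho'}$ and $|Z-Z_d|_\rho\le(\rho/\rho')^d|Z|_{\rho'}$. Therefore
$$
|Z|_\rho\le C_2^d\big(\|Z\|_2+2\rho'^{-d}|Z|_{\rho'}\big).
$$
If $\|Z\|_2=0$, let $d\to\infty$. Otherwise take $d=\lceil\log(|Z|_{\rho'}/\|Z\|_2)/\log\rho'\rceil\ge0$. This gives the claim with $C=3C_2$. $\square$

**Lemma A.2.** *If $\mathrm{Var}_F(\theta_1+\theta_2)>0$, then $J>0$.*

**Proof.** Write $v=v_\lambda$ and $\Delta_wf(y)=f(y+w)-f(y)$, and let $e_k$ be the coordinate vectors. For $k\in\{1,2\}$, let $y^{(k)}$ be $y$ with coordinates $k$ and $3$ exchanged. Whenever the eight points involved lie in the unit cube, every $t=t_{\lambda,\xi}$ satisfies
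$$
\Delta_{xe_k}\Delta_{-xv/\lambda}\,t(y)=\Delta_{xe_3}\Delta_{xv}\,t(y^{(k)}).\tag{A.1}
$$
Indeed, both sides equal $\beta(y_k+2x)-2\beta(y_k+x)+\beta(y_k)$.

Suppose $J=0$. Then a sequence of such functions converges to $s_F$ pointwise on a set $\Omega$ of full Lebesgue measure in $E^3$. Translation is continuous in $L^1$, and $E^3$ is invariant under permutations of coordinates. So for each small $x$, all eight points lie in $\Omega$ for a set of $y$ of positive measure. Thus $s_F$ satisfies (A.1) on that set, and for all $y$ by analyticity.

Set $y=0$, divide by $x^2$ and let $x\to0$. Since $v^\top\nabla s_F=DL_F\circ S_\lambda-DL_F(0)$, this gives
$$
-\lambda^{-1}\partial_kDL_F(0)=\lambda D^2L_F(0),\qquad k=1,2.
$$
Adding the two equations gives $(2\lambda+1/\lambda)D^2L_F(0)=0$. This contradicts $D^2L_F(0)>0$. $\square$

**Proof of Theorem 1(b).** Write $X_n=\tilde O(x_n)$ if $X_n=O_p(n^\epsilon x_n)$ for every $\epsilon>0$. Unless another domain is shown, $C^q$ norms are on $[0,1]^3$.

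Let $F^\circ$ be the empirical distribution of the $\theta_b$ in half 2. In this proof, $P,Q,H,h,L,r,s$ without subscripts are the population objects for $F^\circ$.

*Part 1: Preliminary bounds.* By Assumption 2, $F^\circ$ lies in a fixed weakly compact set $\{F':\int e^{c|\theta|^2}dF'\le C\}$. On this set, continuous integrands bounded by $Ce^{C|\theta|}$ are uniformly integrable. Hence $H_{F'}$, $h_{F'}$ and their derivatives depend continuously on $F'$, uniformly on compact sets. In particular, $H$ and $h$ are bounded away from zero on real compact sets, and their derivatives are bounded there.

The Taylor coefficients $c_j$ of $H$ satisfy
$$
\sum_j|c_j|(|j|!)^{1/3}\le\int\frac1{N(\theta)}\sum_{d\ge0}\frac{(|\theta_1|+|\theta_2|)^d}{(d!)^{2/3}}\,dF^\circ\le C\int e^{C|\theta|^{3/2}}dF^\circ\le C.\tag{A.2}
$$
The same bound holds for $h$. For each $\rho$, the left side bounds $|H|_\rho$ up to a constant depending on $\rho$.

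For bounded $\phi$, the coin flips give $F^\circ\phi-F_n\phi$ mean zero and variance $O(1/n)$. Hence $F^\circ\Rightarrow F$ in probability, and $H,h,r,s$ converge in probability to $H_F,h_F,r_F,s_F$, with all derivatives, uniformly on real compact sets.

For a signed measure $\nu$ on $[0,1]^d$, define
$$
\|\nu\|_*^2=\sum_{I\subseteq\{1,\dots,d\}}\int_{[0,1]^I}\nu(\{y:y_k\ge x_k\text{ for }k\in I\})^2\,dx_I .
$$
This norm comes from an inner product, is bounded on probability measures, and satisfies $\|\nu\otimes\nu'\|_*=\|\nu\|_*\|\nu'\|_*$. For $d=3$, the fundamental theorem of calculus in each coordinate gives $|\nu f|\le C\|f\|_{C^3}\|\nu\|_*$.

For $i=1,2$, both $\mathbb P_i-P$ and $\mathbb M_i-hG$ are averages of independent bounded terms, one for each pair. These terms have mean zero over outcomes and coins jointly. Their averages therefore have norm $O_p(n^{-1/2})$. Since $Q=(hG)^{\otimes3}$,
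$$
\sup_{\|f\|_{C^3}\le1}\big\{|(\mathbb P_i-P)f|+|(\mathbb Q_i-Q)f|\big\}=O_p(n^{-1/2}),\qquad i=1,2.\tag{A.3}
$$

*Part 2: The GMM step.* For a candidate $(\kappa,\bar H,\bar h)$ in Step 1, define
$$
Z=\bar h^\otimes\,(H\circ S_\lambda)-h^\otimes\,(\bar H\circ S_\kappa).
$$
Admissibility and (A.2) give $|Z|_\rho\le C_\rho K^3$ for every $\rho$. The functions averaged in Step 1 have $C^3$ norm at most $CK^6$. By (A.3), the $j$th sample moment equals $\Gamma[y^jZ]+\tilde O(n^{-1/2})$, uniformly over candidates and $|j|\le K$.

For large $n$, the degree-$K$ Taylor polynomials of $H$ and $h$ are admissible. With $\kappa=\lambda$ they give $\sup_{[0,1]^3}|Z|=O(e^{-K})=O(1/n)$. There are at most $(K+1)^3$ moments. Hence the function $Z$ of the minimizer satisfies
$$
\max_{|j|\le K}|\Gamma[y^jZ]|=\tilde O(n^{-1/2}).
$$
Expand one factor of $Z^2$ in its Taylor series and split the series at degree $K$:
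$$
\|Z\|_2^2\le|Z|_1\max_{|j|\le K}|\Gamma[y^jZ]|+e^{-K}|Z|_e\,|Z|_1\le|Z|_{2T}\,\delta_n,
$$
where $\delta_n=\tilde O(n^{-1/2})$. Lemma A.1 now gives
$$
|Z|_{2T}^{(1+\epsilon)/2}\le C_\epsilon K^3\delta_n^{(1-\epsilon)/2}
$$
for every $\epsilon\in(0,1)$. Thus $|Z|_{2T}=\tilde O(n^{-1/2})$, and the same rate holds for $\|Z\|_{C^5([0,T]^3)}$.

We have $e^{\tilde r-r}=1-Z/\{\tilde h^\otimes(H\circ S_\lambda)\}$. On $[0,T]^3$ the denominator is at least $1/(CK^3)$ and has $C^5$ norm at most $CK^3$. Therefore
$$
\|\tilde r-r\|_{C^5([0,T]^3)}=\tilde O(n^{-1/2}).\tag{A.4}
$$
Both $r$ and $\tilde r$ have the form in Lemma 2, and their values of $B_1$ converge in probability to $\lambda D^2L_F(0)>0$. Formula (2.4) is smooth where $B_1>0$. Hence
$$
\tilde\lambda-\lambda=\tilde O(n^{-1/2}).\tag{A.5}
$$

*Part 3: The error in the fitted functions.* Let $\delta=\log h-\log\tilde h$ and
$$
u=(L-\tilde L)\circ S_{\tilde\lambda}-\sum_k\delta(y_k)=r-\tilde r+L\circ S_{\tilde\lambda}-L\circ S_\lambda .
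$$
By (A.4) and (A.5), $\|u\|_{C^5([0,T]^3)}=\tilde O(n^{-1/2})$. Define
$$
\begin{aligned}
\beta(x)&=\delta(0)+\delta'(0)x-\delta(x),\qquad\gamma=(2\tilde\lambda-1)\delta'(0),\\
A(z)&=(L-\tilde L)(z)-3\delta(0)-\delta'(0)(z_1+z_2).
\end{aligned}
$$
Substitution gives $u=t_{\tilde\lambda,(A,\beta,\gamma)}$. We also have $\beta(0)=\beta'(0)=0$ and
$$
\beta''(y_3)=\partial_3(v_{\tilde\lambda}^\top\nabla u),\qquad\gamma=v_{\tilde\lambda}^\top\nabla u(0),\qquad A(z)=u(z_1,z_2,0)-\beta(z_1)-\beta(z_2).
$$
Hence $A$ and $\beta$ are $\tilde O(n^{-1/2})$ in $C^5$ on their domains, and $\gamma=\tilde O(n^{-1/2})$.

The functions $L-\tilde L$ and $A$ differ by an affine function, and adding an affine function to $\tilde L$ does not change $\tilde s$. With (A.5), this gives $\|\tilde s-s\|_{C^3}=\tilde O(n^{-1/2})$.

A Taylor expansion in the scaling factor now gives
$$
L\circ S_\lambda-L\circ S_{\tilde\lambda}=(\lambda-\tilde\lambda)\{\tilde s+DL(0)y_3\}+\tilde O(n^{-1}).
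$$
Also $1-e^{\tilde r-r}=r-\tilde r+\tilde O(n^{-1})$. Put $\xi^*=(A,\beta,\gamma+(\lambda-\tilde\lambda)DL(0))$. Then, uniformly on the unit cube,
$$
1-e^{\tilde r-r}=(\lambda-\tilde\lambda)\tilde s+t_{\tilde\lambda,\xi^*}+\tilde O(n^{-1}),\qquad\|\xi^*\|=\tilde O(n^{-1/2}).\tag{A.6}
$$

*Part 4: The ridge step.* By Sobolev embedding, for $\kappa,\kappa'\in[0,\bar\lambda]$,
$$
\|t_{\kappa,\xi}\|_{C^3}\le C\|\xi\|,\qquad\|t_{\kappa,\xi}-t_{\kappa',\xi}\|_\infty\le C|\kappa-\kappa'|\,\|\xi\|.
$$
Comparing $\hat\xi$ with $\xi=0$ gives $\|\hat\xi\|=O_p(n^{1/8})$, so $\|\tilde\psi\|_{C^3}=O_p(n^{1/8})$. The first-order condition is $\mathbb P_1[\tilde\psi t_{\tilde\lambda,\xi}]=n^{-1/4}\langle\hat\xi,\xi\rangle$ for all $\xi$. With (A.3), it yields
$$
\sup_{\|\xi\|\le1}|P[\tilde\psi t_{\tilde\lambda,\xi}]|=O_p(n^{-1/8}).\tag{A.7}
$$

For each fixed $\xi$, the ridge criterion converges in probability to $P_F(s_F-t_{\lambda,\xi})^2$. Hence $\mathbb P_1\tilde\psi^2\le J+o_p(1)$. By (A.3), $(\mathbb P_1-P)\tilde\psi^2=O_p(n^{-1/4})$. Since $dP/dP_F\to_p1$ uniformly, $P_F\tilde\psi^2\le J+o_p(1)$.

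The function $\psi^\circ=s_F-t_{\lambda,\hat\xi}$ satisfies $\|\psi^\circ-\tilde\psi\|_\infty=o_p(1)$, because $|\tilde\lambda-\lambda|\,\|\hat\xi\|=\tilde O(n^{-3/8})$. Since $\psi^\circ-\psi\in\mathcal T$, we have $P_F(\psi^\circ)^2=J+P_F(\psi^\circ-\psi)^2$. The density $dP_F/d\Gamma$ is bounded above and away from zero, so
$$
\|\tilde\psi-\psi\|_2=o_p(1).\tag{A.8}
$$
By (A.3) and (A.8),
$$
\hat J_1=P[\tilde\psi\tilde s]+O_p(n^{-3/8})\to_pP_F[\psi s_F]=J,\tag{A.9}
$$
and $J>0$ by Lemma A.2.

*Part 5: The correction.* Put $f=\tilde\psi e^{\tilde r}$. Since $dQ=e^{-r}dP$,
$$
\mathbb P_2\tilde\psi-\mathbb Q_2f=P[\tilde\psi(1-e^{\tilde r-r})]+(\mathbb P_2-P)\tilde\psi-(\mathbb Q_2-Q)f.\tag{A.10}
$$
By (A.5)–(A.9), the first term is $(\lambda-\tilde\lambda)\hat J_1+\tilde O(n^{-5/8})$.

For the other two terms, condition on the coins and on half 1. For any $\chi$ determined by them, $(\mathbb P_2-P)\chi$ has conditional mean zero and conditional variance at most $C\|\chi\|_2^2/n$. By (A.8), the second term is $(\mathbb P_2-P)\psi+o_p(n^{-1/2})$.

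For every $\theta$, the ratio $dP_\theta/dP_F$ is a smooth function of $S_\lambda y$ and so belongs to $\mathcal T$. Therefore
$$
P_\theta\psi=0\quad\text{for every }\theta.\tag{A.11}
$$
In particular $P\psi=0$.

For the third term, write $\mathbb M_2=hG+\nu$ and expand $\mathbb Q_2=(hG+\nu)^{\otimes3}$. By (A.4), $\|f\|_{C^3}=O_p(n^{1/8})$. The terms with two or three factors $\nu$ thus contribute $O_p(n^{-7/8})$. The terms with one factor contribute $\nu\bar f=(\mathbb P_2-P)[\frac13\sum_k\bar f(y_k)]$, where
$$
\bar f(x)=\iint\{f(x,z,z')+f(z,x,z')+f(z,z',x)\}\,h(z)h(z')\,G(dz)G(dz').
$$
By (A.4) and (A.8), $\bar f$ converges in $L^2(G)$, in probability, to the function $\bar f_F$ built in the same way from $\psi e^{r_F}$ and $h_F$. For every smooth $\beta$,
$$
\int\bar f_F\,\beta\,h_F\,dG=P_F\Big[\psi\sum_k\beta(y_k)\Big]=0 .
$$
Hence $\bar f_F=0$. The variance bound makes the third term $o_p(n^{-1/2})$.

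Substituting into (A.10) gives $\hat\lambda_1-\lambda=\mathbb P_2\psi/J+o_p(n^{-1/2})$. The same argument applies with the halves exchanged, and averaging gives the stated expansion.

By (A.11), the $\psi(Y_b)$ have mean zero. Their average variance is $P_{F_n}\psi^2\to J$. The Lindeberg condition holds because $P_{F_n}\le C\Gamma$ and $\psi\in L^2(\Gamma)$. $\square$

**Proof of Theorem 1(a).** Every subsequence has a further subsequence along which $F_n$ converges weakly to some $F$. By uniform integrability, $\mathrm{Var}_F(\theta_1+\theta_2)>0$. Part (b) gives both claims along that subsequence, so they hold along the full sequence. $\square$

**Proof of Theorem 1(c).** Part (b) applies to almost every sequence $(\theta_b)$, so $\hat\lambda$ has influence function $\psi/J$.

For $x\in\mathbb R$ and bounded functions $\beta$ and $\phi$, consider the densities with respect to $\Gamma$ that are proportional to
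$$
\exp\Big\{\epsilon\sum_k\beta(y_k)\Big\}\int\exp(\theta^\top S_{\lambda+\epsilon x}y)\,\frac{1+\epsilon\phi(\theta)}{N(\theta)}\,dF .
$$
For small $\epsilon$ they belong to the model. The scaling factor is $\lambda+\epsilon x$, the base measure is proportional to $e^{\epsilon\beta}G$, and the mixing law is proportional to $(1+\epsilon\phi)(N_\epsilon/N)F$, where $N_\epsilon$ is the new normalizer. The densities are bounded away from zero and uniformly smooth in $\epsilon$, so they are differentiable in quadratic mean. Up to centring, the score is
$$
x\,y_3DL_F(S_\lambda y)+\sum_k\beta(y_k)+\mathbb E[\phi(\theta)\mid Y=y].\tag{A.12}
$$
The last term is a function of $S_\lambda y$. The score thus equals $x\psi$ plus an element of $\mathcal T$, and its covariance with $\psi/J$ is $x$. Le Cam's third lemma shows that $\hat\lambda$ is regular.

By the convolution theorem (van der Vaart, 1998, Theorem 25.20), an influence function with this covariance property is efficient if it lies in the closure of the linear space of scores. It remains to show that $\psi$ does.

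The functions $\mathbb E[\phi(\theta)\mid Y]$ are dense among square-integrable functions of $S_\lambda Y$. Indeed, if $\chi(S_\lambda Y)$ is orthogonal to all of them, then $\int\chi(S_\lambda y)e^{\theta^\top S_\lambda y}d\Gamma=0$ on the support of $F$. By analyticity this holds for all $\theta$, so $\chi(S_\lambda Y)=0$ by uniqueness of Laplace transforms. The last two terms of (A.12) therefore span a dense subspace of $\mathcal T_0$, the closure of the $t_{\lambda,\xi}$ with $\gamma=0$.

Since $\mathcal T=\mathcal T_0+\mathbb Ry_3$, we can write $y_3DL_F(S_\lambda y)=\psi+t_0+\gamma_0y_3$ with $t_0\in\mathcal T_0$. It suffices to arrange $\gamma_0=0$.

- If $\lambda\ne1/2$, then $y_3\in\mathcal T_0$, because $(1-2\lambda)y_3$ equals $\sum_ky_k$ minus the two coordinates of $S_\lambda y$.
- If $\lambda=1/2$, tilt $G$ by $e^{\gamma_0y/2}$ and subtract $\gamma_0/2$ from both components of $\theta$. This leaves $P_F$, $\mathcal T_0$ and $\psi$ unchanged and lowers $DL_F$ by $\gamma_0$. Use the submodels through this representation of $P_F$. $\square$

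**Proof of Proposition 3.** Lemma 1 holds with $h_1$ and $h_2$ the densities of the two pools with respect to $G_1$ and $G_2$. Lemma A.1 and Part 1 hold with the same proofs. Three arguments need to be replaced.

First, consider (A.5). Every $r$ of the new form, with scaling factor $\kappa$, satisfies
$$
D^2\partial_3r=\kappa\,(D^3L)\circ S_\kappa,\qquad D\partial_3^2r=\kappa\,D^2\partial_3r.
$$
The analytic function $x\mapsto DL_F(x,x)$ is bounded and strictly increasing on $\mathbb R$, so it is not affine. Hence $D^3L_F(x_0,x_0)\ne0$ for some $x_0\in[0,1]$. Use the ratio $D\partial_3^2r/D^2\partial_3r$ at $(x_0,x_0,0)$ in place of (2.4). Then (A.5) follows from (A.4).

Second, consider Part 3. Remove the affine parts of both functions $\log h_i-\log\tilde h_i$ to define $\beta_1$ and $\beta_2$. They are controlled by
$$
\partial_1(v_{\tilde\lambda}^\top\nabla u)=-\tilde\lambda\beta_1''(y_1),\qquad\partial_3(v_{\tilde\lambda}^\top\nabla u)=\beta_2''(y_3),
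$$
and $\tilde\lambda\to_p\lambda>0$. Every affine function of $y$ is an affine function of $S_{\tilde\lambda}y$ plus a multiple of $y_3$. So $A$ and $\gamma$ are recovered from $u$ as before.

Third, consider Lemma A.2. Replace (A.1) by $\Delta_{x(e_1+e_2)}\Delta_{xe_3}\Delta_{xv}\,t=0$. If $J=0$, the same argument transfers this identity to $s_F$ for all $y$. Dividing by $x^3$ and letting $x\to0$ gives $D^3L_F\equiv0$, which was just excluded.

The rest of the proof carries over. In Part 5, the linear term splits into a solo part and a team part. Each is negligible, because $\psi$ is orthogonal to $\beta_1(y_1)+\beta_1(y_2)$ and to $\beta_2(y_3)$ separately. In part (c), tilt $G_1$ and $G_2$ separately. Then $y_3\in\mathcal T_0$ for every $\lambda$. $\square$

**Proof of Proposition 4.** (a) Let $f(u)=e^{-u}/(1+e^{-u})^2$ and $a=(\alpha_i,\alpha_j,\lambda(\alpha_i+\alpha_j))$. On $y\ge0$, $f(y-a_k)$ is bounded above and below by positive multiples of $e^{-y}$. Hence $m(y)e^{-y_1-y_2-y_3}$ is integrable. The upper bound holds locally uniformly for complex $a_k$ with $|\mathrm{Im}\,a_k|<1$. So
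$$
\Phi(\alpha_i,\alpha_j)=\int_{[0,\infty)^3}m(y)\prod_kf(y_k-a_k)\,dy
$$
is real-analytic. It vanishes on an open set and hence everywhere.

For $\alpha_i,\alpha_j<0$, expand $f(y-a_k)=\sum_{d\ge1}(-1)^{d-1}d\,e^{d(a_k-y)}$. This gives the absolutely convergent series
$$
0=\sum_{d_1,d_2,d_3\ge1}(-1)^{|d|-3}d_1d_2d_3\,m_d\,\exp\{(d_1+\lambda d_3)\alpha_i+(d_2+\lambda d_3)\alpha_j\},
$$
where $m_d=\int m(y)e^{-d^\top y}dy$.

Because $\lambda$ is irrational, the pairs $(d_1+\lambda d_3,d_2+\lambda d_3)$ are distinct. For all but countably many $\zeta>0$, the numbers $d_1+\lambda d_3+\zeta(d_2+\lambda d_3)$ are therefore distinct, and only finitely many lie in any bounded set. Fix such a $\zeta$, set $(\alpha_i,\alpha_j)=-x(1,\zeta)$, and let $x\to\infty$. The nonzero term with the slowest decay would dominate the series, so every $m_d$ is zero. After the change of variables $z_k=e^{-y_k}$, the Weierstrass theorem gives $m=0$ almost everywhere.

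(b) Let $F$ be the law of $(\alpha_i,\alpha_j)$. Consider the submodels $(\lambda+\epsilon,(1+\epsilon\phi)F)$ with $\phi$ bounded and $F\phi=0$. They are differentiable in quadratic mean, because $F$ has compact support and $\log f$ has bounded first and second derivatives. The score is a fixed bounded function plus $\mathbb E[\phi\mid Y]$.

By part (a), the functions $\mathbb E[\phi\mid Y]$ are dense among square-integrable functions of $Y$ with mean zero. Hence there are submodels with arbitrarily small Fisher information $I>0$. By the parametric convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular root-$n$ estimator would be the convolution of $N(0,1/I)$ with some probability law, for each such $I$. It would then give probability zero to every bounded interval, which is impossible. $\square$
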